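# Learning deterministic regular expressions from positive data in polynomial time and data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for every fixed $k$, the languages of deterministic regular expressions with at most $k$ occurrences of each letter can be identified from positive data in polynomial time and with polynomial characteristic samples. The exponent of the sample size is $\Theta(k)$. The theorem holds for larger classes, one of which properly contains Fernau's simple looping languages. Our hypotheses are minimal automata. For $k\ge3$, a polynomial-time learner whose hypotheses are themselves deterministic $k$-occurrence expressions exists only if P = NP.

*Keywords:* Regular expressions; Positive data; Characteristic samples; Tell-tale sets

## 1. Introduction

The content models of XML document types have to be *deterministic* (1-unambiguous) regular expressions [5], and a collection of documents supplies only positive examples of them. The class of all such expressions is not identifiable in Gold's model [12], see [3, Theorem 1.4]. One therefore looks for large subclasses that can be learned efficiently.

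Fernau [9, Theorem 4] proved that the class $\mathcal{SL}$ of *simple looping* languages is identifiable from positive data. His learner has polynomial update time. Only single letters are starred in $\mathcal{SL}$, and he asked for learnable classes in which longer words may be starred.

Another line of work restricts the number of occurrences of letters. A *$k$-ORE* is an expression in which each letter occurs at most $k$ times. For $k=1$, polynomial learners are due to Bex, Neven, Schwentick and Vansummeren [4] and to Freydenberger and Kötzing [10]. They use the fact that such a language is determined by its first letters, last letters and factors of length two. This fails for $k=2$, as $a^*ba^*$ shows.

For $k\ge2$, the best result known to us is that of Bex, Gelade, Neven and Vansummeren [3, Theorem 3.1]. They identify deterministic $k$-OREs by enumeration, with bounds on time and data that are exponential in the size of the alphabet. They also prove that exponential data are necessary when $k$ grows linearly with the alphabet, and they propose a heuristic for small $k$.

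We obtain polynomial time and data for every fixed $k$, over alphabets of any size. In fact, we only count occurrences of a letter that have the same distance to acceptance. This defines the *width* of an expression and a language class $\mathcal W_k$. Already $\mathcal W_1$ admits arbitrary starred words and stars nested to any depth. Our results are the following.

1. $\mathcal W_k$ has a learner whose running time is polynomial in $k$ and the size of the sample. A target with $N$ letter occurrences has a characteristic sample of size $(N+2)^{O(k)}$. The same holds for the classes $\mathcal W_k^f$ obtained by tagging letters with a function $f$ (Theorem 2).
2. For a suitable tagging $\beta$, we have $\mathcal{SL}\subsetneq\mathcal W_1^\beta$. Thus Fernau's theorem is a special case of the first level.
3. The exponent $O(k)$ is optimal up to a constant factor (Proposition 3).
4. For $k=1$, an expression of linear size can be computed in polynomial time (Proposition 2). For $k\ge3$, polynomial-time learning with deterministic $k$-OREs as hypotheses is possible if and only if P = NP (Theorem 3).

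The new ingredient is a small tell-tale set in the sense of Angluin [1], computable from an automaton alone (Theorem 1). The framework around it is known. We append distinguishing suffixes to test words, as Vasilevskii [17] and Chow [7] did. We use such tests in place of equivalence queries, as in [16], and we simulate a query learner on a sample, following Goldman and Mathias [13]. The classical test sets grow exponentially with the number of undiscovered states. Ours avoid this by using the syntax of the unknown expression.

*Organization of the paper.* Section 2 fixes notation, and Section 3 explains the idea informally. Section 4 presents the algorithm. In Section 5, we define the language classes and prove the main result. Section 6 considers $k$-OREs as hypotheses. Section 7 returns to document types, and Section 8 lists open questions.

## 2. Preliminaries

Letters come from an infinite ordered supply and are coded as binary strings. Each language is nonempty and uses finitely many letters. The empty word is $\lambda$. The *least* word of a set is the lexicographically first among its shortest words.

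### 2.1. Learning from positive samples

A *sample* is a finite nonempty set $S$ of words. Its size is $\|S\|=\sum_{w\in S}(|w|+1)$. Polynomial running times may also depend polynomially on the length of the letter codes.

Our learners are *set-driven*, i.e., they map samples to hypotheses. A learner is *consistent* if the language of its hypothesis always contains the sample. A finite set $\chi(L)\subseteq L$ is a *characteristic sample* for $L$ if the learner describes $L$ whenever $\chi(L)\subseteq S\subseteq L$. If the hypotheses are canonical, this implies identification in the limit. A class is identifiable from *polynomial time and data* if it has a consistent polynomial-time learner with characteristic samples of polynomial size, cf. [14].

We use the following theorem.

**Fact 1** (Angluin [2]). *There is a deterministic algorithm $L^*$ that learns any regular language $K\subseteq\Sigma^*$ from membership queries and from counterexamples to its conjectures. If the minimal complete automaton of $K$ has $m$ states, then each conjecture is a deterministic automaton with at most $m$ states. The total time until a correct conjecture is polynomial in $m$, $|\Sigma|$ and the length of the longest counterexample.*

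### 2.2. Expressions and their automata

Deterministic finite automata (DFAs) may be incomplete. An automaton is *trim* if every state lies on an accepting run from the initial state. Minimal DFAs are taken to be trim. If a DFA $A$ can read a word $u$, then $A(u)$ is the state reached. For a state $q$ of a trim DFA, let $c(q)$ be the least word accepted from $q$. The *height* of $q$ is $h(q)=|c(q)|$.

Expressions are built from $\lambda$ and letters by union $|$, concatenation and $^+$. We abbreviate $(E|\lambda)$ by $E?$, and $(E^+)?$ by $E^*$. A *position* is an occurrence of a letter, and a *subexpression* is a node of the syntax tree. The set of positions of a subexpression $F$ is $\mathrm{pos}(F)$. Those that can begin or end a word of $F$ form $\mathrm{first}(F)$ and $\mathrm{last}(F)$, respectively.

The states of the *Glushkov automaton* $G_E$ are the positions of $E$ and an initial state $\iota$. Its arcs are the pairs in

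- $\{\iota\}\times\mathrm{first}(E)$,
- $\mathrm{last}(F_1)\times\mathrm{first}(F_2)$, for each subexpression $F_1F_2$, and
- $\mathrm{last}(F)\times\mathrm{first}(F)$, for each subexpression $F^+$.

An arc carries the letter of its target. The final states are those in $\mathrm{last}(E)$, together with $\iota$ if $\lambda\in L(E)$. This automaton is trim and accepts $L(E)$. The expression $E$ is *deterministic* if $G_E$ is.

An *entry* of $F$ is a state outside $\mathrm{pos}(F)$ with a successor in $\mathrm{pos}(F)$. Parts (a) and (b) of the next lemma are standard, cf. [5,6].

**Lemma 1.** *Let $F$ be a subexpression of a deterministic expression $E$, with $\mathrm{pos}(F)\neq\emptyset$.*

*(a) The successors in $\mathrm{pos}(F)$ of any entry of $F$ are exactly the positions in $\mathrm{first}(F)$.*

*(b) A position of $F$ that is final or has a successor outside $\mathrm{pos}(F)$ belongs to $\mathrm{last}(F)$. All positions in $\mathrm{last}(F)$ agree on finality and on their successors outside $\mathrm{pos}(F)$.*

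*(c) Every accepting run from a position of $F$ visits $\mathrm{last}(F)$. All positions in $\mathrm{last}(F)$ have the same height, and all other positions of $F$ have greater height.*

**Proof.** By induction, if $F'$ contains $F$, then $\mathrm{first}(F')\cap\mathrm{pos}(F)$ is empty or equals $\mathrm{first}(F)$. The same holds for $\mathrm{last}$. An arc with exactly one end in $\mathrm{pos}(F)$ starts at $\iota$ or is created by a subexpression properly containing $F$. This gives (a) and (b).

Let $d=0$ if the positions in $\mathrm{last}(F)$ are final. Otherwise, let $d$ be one plus the least height of their successors outside $\mathrm{pos}(F)$. Each position in $\mathrm{last}(F)$ accepts a word of length $d$. Now take any accepting run from a position of $F$. By (b), its longest initial part inside $\mathrm{pos}(F)$ ends in $\mathrm{last}(F)$, and at least $d$ letters follow. This proves (c). □

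## 3. Heights and exits

A learner must rule out that the target is a proper subset of its hypothesis. A bound on the number of states per letter does not make this easy. If $w$ lists the $n$ letters of $\Sigma$ in some order, then $\Sigma^*\setminus\{w\}$ has a DFA in which each letter leads to at most two states. A sample that excludes all these languages must contain all $n!$ choices of $w$.

So we have to use the syntax tree. We want a small family of words that visits every position of the unknown expression. Consider
$$E=F\,\#\,(e\#)^*\qquad\text{with}\qquad F=a(b(c(de)?)?)?.$$
The minimal DFA identifies the two positions labeled $e$. After $a$, the shortest way to an $e$ is $\#e$. It leaves $F$ and misses the first of these positions.

However, the exits of $F$ can be seen in the minimal DFA. They start at states of height one, and all these states share them. Let $t$ be the state reached by $a$, and delete the transitions that states of height one share with $t$. All exits disappear. The useful transition on $b$ disappears too, but we can take that step separately. After it, the shortest remaining way to an $e$ is $cde$, which stays inside $F$.

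We will see that one such separate step always suffices. Hence a word made of a constant number of shortest paths reaches a position *inside* $F$ that resembles the one we are looking for. If it is the wrong position, we pass to a smaller subexpression that excludes it and try again.

## 4. The learning algorithm in detail

### 4.1. Building test words

Let $H$ be a minimal DFA with $m$ states and $n$ letters. For a state $t$, obtain $H_t$ from $H$ by deleting every transition $(q,a,q')$ such that
$$h(q)=h(t)\quad\text{and}\quad (t,a,q')\text{ is a transition of }H.$$
Heights are always measured in $H$, not in $H_t$.

A *piece at* a state $q$ is a word of one of three kinds:

1. a letter that $H$ can read from $q$;
2. a prefix of $c(q)$, possibly $\lambda$;
3. for some states $t$ and $q'$, the least word leading from $q$ to $q'$ in $H_t$.

Put
$$U_0=\{\lambda\},\qquad U_{j+1}=\{ux\mid u\in U_j,\ x\text{ is a piece at }H(u)\}.$$
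Every prefix of a piece at $q$ is a piece at $q$. Hence each $U_j$ is closed under prefixes, and $U_j\subseteq U_{j+1}$.

Let $V$ consist of all words $c(q)$ and, for any two distinct states, the least word accepted from exactly one of them. The *test sets* of $H$ are
$$T_j(H)=U_jV\cap L(H).$$
The pieces and $V$ can be computed by breadth-first search, and all these words have length at most $m$. Therefore,
$$|T_j(H)|\le m^2(m^2+m+n)^j,\qquad |w|\le(j+1)m\ \text{ for all }w\in T_j(H).\tag{1}$$

### 4.2. Answering queries from the sample

**Algorithm 1.** $\mathcal W$-`infer`$(k,S)$

Run $L^*$ over the letters occurring in $S$. Answer a membership query for $w$ positively if and only if $w\in S$. Treat each conjecture $H$ as follows.

1. If $S\not\subseteq L(H)$, give the least word of $S\setminus L(H)$ as a counterexample.
2. Otherwise, minimize $H$ and compute $T_0(H),\dots,T_{6k}(H)$ in turn. At the first $j$ with $T_j(H)\not\subseteq S$, stop this computation and give the least word of $T_j(H)\setminus S$ as a counterexample.
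3. If there is no such $j$, output $H$ and halt.

**Lemma 2.** *Algorithm 1 halts in time polynomial in $k$ and $\|S\|$. Its output satisfies $T_{6k}(H)\subseteq S\subseteq L(H)$.*

**Proof.** All answers are correct for the finite language $S$, whose minimal complete DFA has at most $\|S\|+1$ states. By Fact 1 and (1), conjectures and counterexamples have polynomial size. A conjecture accepting exactly $S$ passes both checks. So $L^*$ is stopped after polynomially many steps.

It remains to bound the cost of step 2. If $T_j(H)\subseteq S$, then each $u\in U_j$ is a prefix of the sample word $u\,c(H(u))$, whence $|U_j|\le\|S\|$. The set $U_{j+1}$ is computed only in this case, and it then has at most $(m^2+m+n)\|S\|$ elements. The two inclusions are the halting condition. □

## 5. The language classes $\mathcal W_k$ and $\mathcal W_k^f$

### 5.1. Definitions and first properties

**Definition 1** (*width*). The *width* of a deterministic expression is the largest number of its positions that have both the same letter and the same height. For $k\ge1$, let $\mathcal W_k$ be the class of languages of deterministic expressions of width at most $k$.

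Every deterministic $k$-ORE has width at most $k$. In particular, the union of the classes $\mathcal W_k$ contains all 1-unambiguous languages, so a learner has to be given $k$.

**Example 1.** For every nonempty word $w$, the expression $w^*$ has width one. So do the expressions $D_1=(ab)^*$ and $D_{i+1}=(aD_ib)^*$, since the letters $a$ and $b$ at nesting depth $j$ have heights $j$ and $j-1$. Thus $\mathcal W_1$ contains infinitely many languages over $\{a,b\}$, whereas $k$-OREs describe only finitely many of them for each $k$.

The class $\mathcal{SL}$ contains the languages $\{(ab)^i\mid1\le i\le j\}$ for all $j$. By Gold's argument, no identifiable class contains these and $(ab)^+$, cf. [9, Section 8]. A common generalization of $\mathcal{SL}$ and the $k$-OREs therefore needs a parameter. We use one in the spirit of Fernau's distinguishing functions [8].

**Definition 2** (*tagging*). A *tagging* is a polynomial-time computable function $f$ from nonempty words to strings. For $w=a_1\cdots a_\ell$, put
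$$w^f=(a_1,f(a_1))\,(a_2,f(a_1a_2))\cdots(a_\ell,f(w)),$$
where each pair is one letter. Let $L^f=\{w^f\mid w\in L\}$ and $\mathcal W_k^f=\{L\mid L^f\in\mathcal W_k\}$.

A constant tagging gives $\mathcal W_k$ itself.

**Lemma 3.** *Erasing the tags from a trim DFA for $L^f$ gives a DFA for $L$. Likewise, a deterministic expression for $L^f$ becomes a deterministic expression for $L$.*

**Proof.** Each state is reached by some word $u^f$. By trimness, a transition from it on a letter $(a,\tau)$ must have $\tau=f(ua)$. For expressions, apply this to the Glushkov automaton. □

Let $\beta(w)$ arise from $w$ by shrinking each maximal block of equal letters to one letter.

**Proposition 1.** $\mathcal{SL}\subsetneq\mathcal W_1^\beta$.

**Proof.** By [9, Definitions 2 and 3, Theorem 2], a simple looping language is given by a finite rooted tree of the following kind. Each node $v$ other than the root has a letter $a$ and a block $B_v$, which is $a^\ell$ or $a^{\ell-1}a^+$ for some $\ell\ge1$. The letter of $v$ differs from those of its parent and its siblings. The root has block $\lambda$. Some nodes, including all leaves, are final. The language is described by $R_{\mathrm{root}}$, where
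$$R_v=B_v\,(R_{v_1}|\cdots|R_{v_s}|\lambda).$$
Here $v_1,\dots,v_s$ are the children of $v$, and $\lambda$ is omitted unless $v$ is final.

This expression is deterministic. Every letter read in $B_v$ receives the same tag, namely the sequence of letters on the path to $v$. Different nodes have different tags. Within $B_v$, every position but the last is non-final and has the next position as its only successor. So the positions of $B_v$ have distinct heights, and the tagged expression has width one.

Finally, $(aa)^+$ belongs to $\mathcal W_1^\beta$ but has no such tree. □

The larger class $\mathcal{SL}'$ of [9, Section 6.1] admits blocks $a^\ell(a^r)^*$. The same argument gives $\mathcal{SL}'\subseteq\mathcal W_2^\beta$.

### 5.2. A tell-tale theorem

**Theorem 1.** *Let $H$ be any minimal DFA and let $L\in\mathcal W_k$. If*
$$T_{6k}(H)\subseteq L\subseteq L(H),$$
*then $L=L(H)$.*

Note that $L(H)$ is not assumed to belong to $\mathcal W_k$. This is what allows us to apply the theorem to the conjectures of $L^*$.

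For the proof, fix $H$ and $L$ satisfying these inclusions. Let $E$ be a deterministic expression of width at most $k$ for $L$, and put $G=G_E$. Since $G$ is trim and $L\subseteq L(H)$, every word readable in $G$ is readable in $H$.

Call a word $u$ *faithful* if it is readable in both automata and the states $G(u)$ and $H(u)$ accept the same words of $V$.

**Lemma 4.**

*(a) Every word in $U_{6k}$ is faithful.*

*(b) If $u$ is faithful, then $G(u)$ accepts $c(H(u))$, and $h(G(u))=h(H(u))$.*

*(c) If $u$ and $v$ are faithful and $G(u)=G(v)$, then $H(u)=H(v)$.*

**Proof.** Let $u\in U_{6k}$ and $x\in V$. The two inclusions show that $ux\in L$ if and only if $ux\in L(H)$. The choice $x=c(H(u))$ also shows that $G$ can read $u$. This gives (a).

For (b), observe that $c(H(u))\in V$ and that every word accepted from $G(u)$ is accepted from $H(u)$. Part (c) holds because $V$ distinguishes the states of $H$. □

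For the next two lemmas, fix a nonempty word $w$ all of whose prefixes, including $w$, are faithful. Put $p=G(w)$. A *rival* is a position with the same letter and height as $p$. There are at most $k$ rivals, and $p$ is one of them.

**Lemma 5.** *Let $F$ be a subexpression containing $p$, and let $j\le6k-6$. If $G(u)$ is an entry of $F$ for some $u\in U_j$, then $G(z)$ is a rival in $\mathrm{pos}(F)$ for some $z\in U_{j+5}$.*

**Proof.** Let $p_1,\dots,p_\ell=p$ be the longest final part of the run of $G$ on $w$ that lies in $\mathrm{pos}(F)$. Let $a_i$ be the letter of $p_i$, and let $q_i$ be the state of $H$ at the same point of $w$. By Lemma 4(b), $h(p_i)=h(q_i)$.

The state preceding $p_1$ is an entry of $F$. So Lemma 1(a) gives $p_1\in\mathrm{first}(F)$ and $G(ua_1)=p_1$. Thus $ua_1\in U_{j+1}$, and $H(ua_1)=q_1$ by Lemma 4(c).

The position $p_1$ accepts $c(q_1)$. By Lemma 1(c), there is a prefix $y$ of $c(q_1)$ such that
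$$s=G(ua_1y)\in\mathrm{last}(F).$$
Put $t=H(ua_1y)$. Since $ua_1y\in U_{j+2}$, we have $h(t)=h(s)$.

We first show that $H_t$ keeps test words inside $F$:

> $(*)$ Let $a$ be a letter, $va\in U_{6k}$ and $G(v)\in\mathrm{pos}(F)$. If the $a$-transition of $H(v)$ belongs to $H_t$, then $G(va)\in\mathrm{pos}(F)$.

Suppose that $G(va)\notin\mathrm{pos}(F)$. By Lemma 1(b), we have $G(v)\in\mathrm{last}(F)$ and $G(ua_1ya)=G(va)$. The word $ua_1ya$ lies in $U_{j+3}$, so Lemma 4(c) gives $H(ua_1ya)=H(va)$. In other words, the $a$-transitions of $t$ and $H(v)$ have the same target. Moreover,
$$h(H(v))=h(G(v))=h(s)=h(t).$$
Hence the transition was deleted in forming $H_t$. This proves $(*)$.

Let $i$ be the smallest index such that the path from $q_i$ to $q_\ell$ labeled $a_{i+1}\cdots a_\ell$ lies in $H_t$. The index $\ell$ always qualifies. We claim that there is a word $u'\in U_{j+3}$, ending in $a_i$, with
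$$H(u')=q_i\quad\text{and}\quad G(u')\in\mathrm{pos}(F).$$

If $i=1$, take $u'=ua_1$. If $i>1$, the transition $(q_{i-1},a_i,q_i)$ was deleted. Hence $h(q_{i-1})=h(t)$, and $(t,a_i,q_i)$ is a transition of $H$. Take $u'=ua_1ya_i$. Then $u'\in U_{j+3}$ and $H(u')=q_i$, and $G$ can read $u'$ by Lemma 4(a). Since $h(p_{i-1})=h(s)$, Lemma 1(c) gives $p_{i-1}\in\mathrm{last}(F)$. If $G(u')$ were outside $\mathrm{pos}(F)$, then by Lemma 1(b) it would be an $a_i$-successor of $p_{i-1}$ other than $p_i$. This contradicts determinism, and the claim follows.

If $i=\ell$, put $z=u'$. Otherwise, let $g$ be the least word leading from $q_i$ to $q_{\ell-1}$ in $H_t$, and put $z=u'ga_\ell$. In both cases $z\in U_{j+5}$, and the part of $z$ after $u'$ uses only transitions of $H_t$. Repeated use of $(*)$ gives $G(z)\in\mathrm{pos}(F)$. This position has letter $a_\ell$ and height $h(H(z))=h(q_\ell)=h(p)$. So it is a rival. □

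**Lemma 6.** *There is a word $u\in U_{6k-1}$ with $G(u)=p$.*

**Proof.** Suppose not. For $r=0,\dots,k$, we construct a word $u_r\in U_{6r}$ and a subexpression $F_r$ such that

- $F_r$ contains $p$ and at most $k-r$ rivals, and
- $G(u_r)$ is an entry of $F_r$.

For $r=k$, this is a contradiction, because $p$ is a rival.

Start with $u_0=\lambda$ and $F_0=E$. For $r<k$, Lemma 5 gives a word $z\in U_{6r+5}\subseteq U_{6k-1}$ such that $p'=G(z)$ is a rival in $F_r$. By assumption, $p'\ne p$.

Let $M$ be the smallest subexpression containing $p$ and $p'$. It lies within $F_r$ and is a union or a concatenation. One operand $M'$ contains $p$, and the other operand $M''$ contains $p'$. Put $F_{r+1}=M'$. It has fewer rivals than $F_r$, and it remains to reach one of its entries.

If $M=M''M'$, read $c(H(z))$ from $p'$. This run is accepting by Lemma 4(b), so it visits $\mathrm{last}(M'')$ after some prefix $y$. Every position in $\mathrm{last}(M'')$ is an entry of $M'$. Take $u_{r+1}=zy\in U_{6r+6}$.

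In all other cases, $\mathrm{first}(M')\subseteq\mathrm{first}(M)$. The run on $z$ starts outside $\mathrm{pos}(M)$ and ends inside it, so some prefix of $z$ leads to an entry of $M$. By Lemma 1(a), this state is also an entry of $M'$. Take that prefix as $u_{r+1}$. □

**Proof of Theorem 1.** We show that every word readable in $H$ is faithful. Otherwise, take a shortest counterexample. All readable words of length at most one lie in $U_1$. So the counterexample has the form $wb$, where $b$ is a letter, $w$ is nonempty, and all prefixes of $w$ are faithful.

By Lemma 6, $G(u)=G(w)$ for some $u\in U_{6k-1}$. By Lemma 4(c), also $H(u)=H(w)$. Hence $ub$ lies in $U_{6k}$ and is faithful. But $wb$ leads to the same states as $ub$ in both automata, so $wb$ is faithful too, a contradiction.

Now let $v\in L(H)$. Then $v$ is faithful and $c(H(v))=\lambda$. By Lemma 4(b), $v\in L$. □

### 5.3. Learning from polynomial time and data

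We can now prove the main result.

**Theorem 2.** *For every tagging $f$, there is a set-driven consistent learner that takes $k\ge1$ and a sample $S$, runs in time polynomial in $k$ and $\|S\|$, and outputs a minimal DFA. It identifies $\mathcal W_k^f$ in the limit from positive data. If $L^f$ has a deterministic expression of width at most $k$ with $N$ positions, then $L$ has a characteristic sample of size $(N+2)^{O(k)}$.*

**Proof.** We first treat $\mathcal W_k$, using Algorithm 1. Lemma 2 gives consistency and the time bound.

Let $L\in\mathcal W_k$ have an expression as in the statement. Consider the *ideal run*, in which the algorithm uses $L$ wherever it refers to $S$. All answers in this run are correct for $L$, whose minimal complete DFA has at most $N+2$ states. So each conjecture has at most $N+2$ states.

By the product construction, counterexamples from step 1 have length at most $(N+2)^2$. By (1), those from step 2 have length at most $(6k+1)(N+2)$. A conjecture accepting exactly $L$ passes both checks. By Fact 1, the ideal run therefore ends, and the number and lengths of its queries are polynomial in $k$ and $N$. Its output $H$ satisfies $T_{6k}(H)\subseteq L\subseteq L(H)$. By Theorem 1, $L(H)=L$.

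Let $\chi(L)$ consist of

1. a shortest word of $L$ and, for each letter used in $L$, a shortest word of $L$ containing it;
2. the words whose membership queries are answered positively in the ideal run;
3. the counterexamples given in step 1 of that run;
4. the words of $T_{6k}(H)\cap L$, for each conjecture $H$ of that run that passes step 1.

At most $N$ letters occur, and the words in item 1 have length at most $2N$. Together with (1), this gives $\|\chi(L)\|\le(N+2)^{O(k)}$.

Let $\chi(L)\subseteq S\subseteq L$. We show by induction on the queries that the run on $S$ equals the ideal run. The alphabets agree by item 1. Membership answers agree by item 2 and because $S\subseteq L$. Consider a conjecture $H$. If $L\not\subseteq L(H)$, then item 3 puts the least word of $L\setminus L(H)$ into $S$, so it is also the least word of $S\setminus L(H)$. If $L\subseteq L(H)$, both runs proceed to step 2. There, item 4 gives
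$$T_j(H)\setminus S=T_j(H)\setminus L\qquad(0\le j\le6k).$$
So the runs agree, and the output is the minimal DFA of $L$.

For a tagging $f$, run Algorithm 1 on $S^f$ and erase the tags from its output. If the result is deterministic, minimize and output it. Otherwise, output the minimal DFA of $S$. This learner is consistent and runs in polynomial time. The map $w\mapsto w^f$ is a length-preserving bijection from $L$ to $L^f$. By Lemma 3, the preimage of $\chi(L^f)$ is a characteristic sample for $L$, of the same size. Minimal DFAs are canonical, so identification in the limit follows. □

**Corollary 1.** *For every fixed $k$, the languages of deterministic $k$-OREs are identifiable from positive examples in polynomial time and data.*

By Proposition 1 and the remark after it, the cases $f=\beta$ and $k\in\{1,2\}$ contain Theorems 4 and 7 of [9].

Algorithm 1 also has a guarantee on samples that are not characteristic. By Lemma 2 and Theorem 1, no language of $\mathcal W_k$ contains $S$ and is properly contained in the language of the output.

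#### 5.3.1. Expressions as output

The construction of Brüggemann-Klein and Wood [5] turns the final hypothesis into a deterministic expression, but that expression may be long. At width one, we keep the linear size that Fernau obtains for $\mathcal{SL}$.

**Proposition 2.** *Suppose that $L$ has a deterministic expression $E$ of width one with $N$ positions. Then such an expression with $N$ positions can be computed in polynomial time from the minimal DFA $H$ of $L$.*

**Proof.** Rename each position $p$ of $E$ to $(a,q)$, where $a$ is its letter and $q$ is the state of $H$ equivalent to $p$. Equivalent states have equal heights, so distinct positions get distinct names. The renamed expression is thus a 1-ORE.

Its Glushkov automaton can be read off from $H$. Its positions are the pairs $(a,q)$ such that an $a$-transition enters $q$. There is an arc from $(a,q)$ to $(b,q')$ exactly if $(q,b,q')$ is a transition. Initial arcs and finality are inherited in the same way.

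Given an automaton with one state per letter, besides the initial state, the rewriting algorithm of [4] finds an equivalent 1-ORE in polynomial time whenever one exists. Equivalent 1-OREs have the same Glushkov automaton, since their languages determine all arcs and final states. Erasing the second components of the letters therefore gives an expression whose Glushkov automaton is isomorphic to $G_E$. □

For $\mathcal W_1^f$, apply this to the tagged automaton and then use Lemma 3.

#### 5.3.2. The exponent of the sample size

The next bound is the argument of [3, Theorem 3.2], adapted to fixed $k$. It shows that the exponent in Theorem 2 has the right order.

**Proposition 3.** *Let $k\ge2$ and $|\Sigma|=n\ge2$. For any learner with characteristic samples for all deterministic $k$-OREs, every characteristic sample for $\Sigma^*$ has at least $n^{\lfloor k/2\rfloor}$ words, although $\Sigma^*$ has a 1-ORE with $n$ positions.*

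**Proof.** Let $\ell=\lfloor k/2\rfloor$ and $w=b_1\cdots b_\ell\in\Sigma^\ell$. Write $B_i$ for the union of the letters other than $b_i$, and put
$$E_\ell=\lambda\mid B_\ell\Sigma^*,\qquad E_i=\lambda\mid B_i\Sigma^*\mid b_i(E_{i+1})\quad(i<\ell).$$
Then $E_1$ is a deterministic $2\ell$-ORE for $L_w=\Sigma^*\setminus w\Sigma^*$.

Suppose that a characteristic sample for $\Sigma^*$ has no word with prefix $w$. On its union with a characteristic sample for $L_w$, the learner would have to describe both languages. So each of the $n^\ell$ words $w$ occurs as a prefix. □

## 6. Learning with $k$-OREs as hypotheses

Call a learner for deterministic $k$-OREs *proper* if it is consistent, has characteristic samples for all these targets, and outputs only deterministic $k$-OREs. This is the notion used in [3].

Our learner can be made proper without enlarging its characteristic samples. A deterministic $k$-ORE over $n\ge1$ letters can be assumed to have length at most $10kn$ [3, proof of Theorem 3.1]. We search these expressions for one equivalent to the hypothesis, and output $\Sigma^*$ if there is none. This improves the learner of [3] to polynomial data, but the search takes exponential time. We show that it cannot be made efficient in general. A related hardness result, for minimizing deterministic expressions, is due to Niewerth [15].

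**Theorem 3.** *Let $k\ge3$ be fixed. Deterministic $k$-OREs have a proper polynomial-time learner if and only if $\mathrm P=\mathrm{NP}$. This holds with or without a polynomial bound on the characteristic samples.*

**Proof.** Determinism of an expression, and equivalence of a deterministic expression to a DFA, can be checked in polynomial time. So if P = NP, the search above can be done in polynomial time.

For the converse, we use exact cover by 3-sets. It is NP-complete even if each element lies in at most three sets [11, problem SP2]. Let $X$ be the ground set and $\mathcal C$ the family, without repeated sets. While some $x\in X$ lies in fewer than $k$ sets, add a set $\{x,x'\}$ with a fresh element $x'$. Call the enlarged family $\mathcal C'$. Use all elements as letters, add a letter $[C]$ for each $C\in\mathcal C'$, and put
$$L=X\cup\{[C]x\mid C\in\mathcal C',\ x\in C\}.$$
We claim that $L$ has a deterministic $k$-ORE if and only if $\mathcal C$ contains an exact cover of $X$.

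Given an exact cover, let $R_C$ be the union of the letters in $C$. Take the union of the expressions $[C]?\,R_C$, for $C$ in the cover, and $[C]\,R_C$, for all other $C\in\mathcal C'$. This is a deterministic $k$-ORE for $L$.

Conversely, let $E$ be a deterministic $k$-ORE for $L$. Since $L$ is finite, no position lies under a $^+$. Fix $C\in\mathcal C'$ and put $p_C=G_E([C])$. An arc leaving $p_C$ is created by some concatenation $F'F$, with $p_C\in\mathrm{last}(F')$.

All words of $L$ have length at most two, so $F'$ and $F$ describe only words of length at most one. Hence there are no arcs within $F'$, and $\mathrm{pos}(F)=\mathrm{first}(F)$. The successors of $p_C$ are final, while $p_C$ is not. By Lemma 1(b), $p_C\notin\mathrm{last}(F'F)$, so all its successors lie in $F'F$. They are therefore exactly the positions of $F$. Write $F_C=F$. The positions of $F_C$ carry the letters of $C$, once each.

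If $F_C$ and $F_D$ share a position, then one contains the other. Proper containment would put the parent concatenation of the smaller one inside the larger one, which would then describe a word of length two. So $F_C=F_D$, and $C=D$. Consequently, the $k$ sets containing an element $x\in X$ account for all occurrences of $x$ in $E$.

Consider the sets $C$ for which $\iota$ is an entry of $F_C$. They cover $X$, because each position $G_E(x)$ lies in some $F_C$. By Lemma 1(a), every element of such a set begins a word of $L$, so none of them contains a fresh element. By the same lemma and determinism, they are pairwise disjoint. They form an exact cover, which proves the claim.

Now run a proper polynomial-time learner on the sample $S=L$. If $L$ has a deterministic $k$-ORE, then $S$ contains a characteristic sample, and the output describes $L$. Otherwise, the output cannot describe $L$. Comparing the output with $L$ thus decides the exact cover problem in polynomial time. □

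## 7. An application: document types

To infer a document type definition, one collects, for each element name, the sequences of names of its children. Each collection is a positive sample for one content model. The alphabet may be large, but the study reported in [3] found that names are repeated only a few times within a content model. This is the situation of Corollary 1. For instance, the model `(para*, figure, para*)` is a deterministic 2-ORE that no 1-ORE describes.

Our bounds are worst-case guarantees on characteristic samples. We have not optimized the constant in the exponent, and we make no claim about performance on incomplete real-world data.

## 8. Prospects

Several questions remain open.

- Proper learning takes polynomial time for $k=1$ and is NP-hard for $k\ge3$. What happens for $k=2$?
- For fixed $k\ge2$, can a deterministic expression of polynomial size be computed in polynomial time from the minimal DFA of a language in $\mathcal W_k$? Theorem 3 only excludes keeping the bound $k$ exactly.
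- Fernau's learner for $\mathcal{SL}$ is also iterative, conservative and strong monotonic. We do not claim these properties for ours. Which subclasses of $\mathcal W_k^f$ admit them together with polynomial time and data?
- Our proof of Theorem 1 relies on determinism. Do nondeterministic $k$-OREs have polynomial tell-tale sets?
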